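# Sharp Sampling Conditions for the Near Optimality of Discrete-Time McKean–Vlasov Policies in Large Interacting Particle Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ interacting diffusions in $\mathbb R^d$ with controlled drift, compact action space, bounded Lipschitz data and a finite horizon cost. The agents use a randomized dynamic programming policy of the McKean–Vlasov problem discretized with step $h$, evaluated along the $N$-particle Euler chain. We bound their loss relative to the centralized continuous-time optimum. (i) For a possibly degenerate diffusion matrix depending on the state and the measure, the loss is $O(\sqrt h+(Nh^d)^{-1/\max(d,2)})$, up to a logarithm of $Nh^d$ when $d=2$. (ii) For a constant invertible diffusion matrix, the loss vanishes in every dimension as $h\to0$ and $Nh\to\infty$, and it is $O(\sqrt h+(Nh)^{-1/2})$ when $d\le3$. (iii) Examples show that these two rates are sharp, apart from the logarithm, and that the conditions $Nh^d\to\infty$ and $Nh\to\infty$ are necessary for the respective classes of models. In particular, near optimality for large $N$ is not uniform over small time steps.

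## 1 Introduction

Many control problems involve a large number of cooperating agents that interact through their empirical distribution. A standard model is
$$dX^i_t=b(X^i_t,\mu^N_t,U^i_t)\,dt+\sigma(X^i_t,\mu^N_t)\,dW^i_t,\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t}.\tag{1.1}$$
Joint optimization of the $N$ controls is impractical for large $N$. Instead, one passes to the McKean–Vlasov limit, discretizes time with step $h$, and solves the resulting problem by dynamic programming. Every agent then uses the computed policy, with the empirical measure in place of the law. Let $R_{N,h}$ be the amount by which the cost of this procedure exceeds the optimal cost of (1.1).

Pradhan and Yüksel [PY] study this procedure for bounded Lipschitz data and possibly degenerate noise. Their Theorem 5.6 states, without a rate, that $R_{N,h}<\epsilon$ whenever $h<h_\epsilon$ and $N\ge N_\epsilon$. Its proof uses a large population theorem for a fixed discrete-time model [SSY]. We show that $N_\epsilon$ must depend on $h$, determine this dependence, and obtain rates under the same assumptions.

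Most related work concerns value functions. Their convergence as $N\to\infty$ is proved in [La], with rates in [CDJS, DDJ, CDJM]. Munoz [Mu] obtains the optimal rate for $d\ge2$ on the torus, with additive noise and a uniformly convex Hamiltonian. Time discretization is studied in [JPR, RSTZ, BCLR]. Such estimates do not control $R_{N,h}$, because an optimal feedback can be discontinuous in the measure.

For a fixed discrete-time model, feedback policies are treated by Arabneydi and Aghdam [AA] and by Motte and Pham [MP]. The closest estimate with explicit dependence on the number $n$ of steps is due to Laurière and Talbi [LT, Theorem 2.2]. For absolutely continuous transitions, they bound the gap between the discrete-time values by $CnN^{-1/\max(d,2)}$, with logarithmic factors if $d\le2$. The observation that a discontinuous feedback may need to be sampled slowly in order to tolerate small errors goes back to deterministic stabilization; see Sontag [So].

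Put $r_d(a)=1$ for $a<1$, and for $a\ge1$ put
$$r_1(a)=a^{-1/2},\qquad r_2(a)=a^{-1/2}\log(1+a),\qquad r_d(a)=a^{-1/d}\quad(d\ge3).$$
Our contributions, all for the finite horizon cost and bounded Lipschitz data, are as follows.

- **Possibly degenerate noise.** Theorem 4.3 gives $R_{N,h}\le C(\sqrt h+r_d(Nh^d))$ for every dynamic programming policy. We use the comparison of Bellman equations from [MP, LT]. For $d\ge3$, their one-step Wasserstein argument already yields the term $r_d(Nh^d)$. For $d\le2$ it does not, and we prove that the value function has additional regularity in the directions of the noise.

- **Additive non-degenerate noise.** If $\sigma$ is constant and invertible, Theorem 5.4 gives $R_{N,h}\le C(\sqrt h+r_{\max(d-2,1)}(Nh))$. The required number of agents is then of order $1/h$ in every dimension. The proof rests on a Fisher information bound for the joint law of the particles.

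- **Necessity.** Theorem 6.1 gives fixed models in which *every* dynamic programming policy has a large loss. One of them is a counterexample to [PY, Theorem 5.6] as stated.

The table summarizes the results up to constants. The lower bounds are for horizon $1$ and large $N$.

| Diffusion matrix | Upper bound | Worst-case lower bound | Exact condition as $h\to0$, $N\to\infty$ |
|---|---|---|---|
| bounded, Lipschitz | $\sqrt h+r_d(Nh^d)$ | $\sqrt h+\min\{1,(Nh^d)^{-1/\max(d,2)}\}$ | $Nh^d\to\infty$ |
| constant, invertible | $\sqrt h+r_{\max(d-2,1)}(Nh)$ | $\sqrt h+\min\{1,(Nh)^{-1/2}\}$ | $Nh\to\infty$ |

## 2 The Particle System and the Discrete-Time McKean–Vlasov Policy

Let $\mathcal P_1$ be the set of probability measures on $\mathbb R^d$ with finite first moment, with the Wasserstein distance $\mathcal W_1$. We write $\langle f,\mu\rangle=\int f\,d\mu$, $\mu_{\mathbf x}=N^{-1}\sum_i\delta_{x^i}$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The density of $\mathcal N(0,t\,\mathrm{Id})$ is $p_t$, and $P_t$ is convolution with $p_t$, with $P_0$ the identity. Fix $K\ge1$ and $T>0$.

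**Assumption 1.** The action space $\mathbb U$ is a compact metric space. The drift $b(x,\mu,\zeta)$, the $d\times d$ matrix $\sigma(x,\mu)$, and the costs $c(x,\mu,\zeta)$ and $c_T(x,\mu)$ are continuous and bounded by $K$. They are $K$-Lipschitz in $(x,\mu)\in\mathbb R^d\times\mathcal P_1$, uniformly in $\zeta\in\mathbb U$.

**Assumption 2.** The initial configuration $\mathbf x=(x^1,\dots,x^N)$ is deterministic, and $N^{-1}\sum_i|x^i|^{d+1}\le K$.

Assumption 1 collects Assumptions 1–3 of [PY], and Assumption 2 covers the common starting point used there. Both are in force throughout. Constants $C$ depend only on $K,T,d$. We take $h=T/n\le1$ and $t_k=kh$.

### 2.1 The particle system and its Euler chain

An *admissible control* consists of a filtered probability space with independent Brownian motions $W^1,\dots,W^N$ and progressively measurable $\mathcal P(\mathbb U)$-valued processes $U^i$. The functions $b$ and $c$ are extended to $\mathcal P(\mathbb U)$ by integration. With $X^i$ solving (1.1) from $x^i$, set
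$$\mathcal J^N(U)=\frac1N\sum_i\mathbb E\Big[\int_0^Tc(X^i_t,\mu^N_t,U^i_t)\,dt+c_T(X^i_T,\mu^N_T)\Big],\qquad V^N=\inf_U\mathcal J^N(U).$$

A *grid control* $\zeta$ is an admissible control with $U^i_t=\delta_{\zeta^i_k}$ on $[t_k,t_{k+1})$. Its Euler chain starts from $\mathbf x$ and obeys
$$\hat X^i_{k+1}=\hat X^i_k+hb(\hat X^i_k,\hat\mu_k,\zeta^i_k)+\sigma(\hat X^i_k,\hat\mu_k)\Delta W^i_k,\qquad\hat\mu_k=\mu_{\hat{\mathbf X}_k},$$
where $\Delta W_k^i=W^i_{t_{k+1}}-W^i_{t_k}$. Its discrete cost is
$$\mathcal J^{N,h}(\zeta)=\frac1N\sum_i\mathbb E\Big[\sum_{k<n}hc(\hat X^i_k,\hat\mu_k,\zeta^i_k)+c_T(\hat X^i_n,\hat\mu_n)\Big].$$
Since the coefficients are bounded,
$$\mathbb E\langle(1+|\cdot|)^{d+1},\hat\mu_k\rangle\le C.\tag{2.1}$$

The next lemma is only a tool. Part (i) is [PY, Lemma 5.3], and estimates related to (ii) appear in [BCLR, LT].

**Lemma 2.1.** *(i) Every grid control satisfies $|\mathcal J^N(\zeta)-\mathcal J^{N,h}(\zeta)|\le C\sqrt h$.*

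*(ii) For every admissible $U$ there is a grid control $\zeta$ with $|\mathcal J^N(U)-\mathcal J^{N,h}(\zeta)|\le C\sqrt h$.*

*Proof.* In (i), let $U$ be the given grid control. In (ii), fix $\zeta^i_0$ arbitrarily, and for $j\ge1$ draw $\zeta^i_j$ from $h^{-1}\int_{t_{j-1}}^{t_j}U^i_s\,ds$, using additional independent uniform variables. Let $X$ solve (1.1) under $U$. We claim that for $F\in\{b,c\}$,
$$\Big\|\int_0^{t_k}F(X^i_s,\mu^N_s,U^i_s)\,ds-\sum_{j<k}hF(X^i_{t_j},\mu^N_{t_j},\zeta^i_j)\Big\|_2\le C\sqrt h.\tag{2.2}$$
In (i) this follows from $\|X^i_t-X^i_s\|_2+\|\mathcal W_1(\mu^N_t,\mu^N_s)\|_2\le C|t-s|^{1/2}$. In (ii), the summands are independent given $(X,U)$ and bounded by $Kh$. Their sum is therefore within $C\sqrt h$ of its conditional mean in $L^2$. For $j\ge1$ the $j$th summand has conditional mean $\int_{t_{j-1}}^{t_j}F(X^i_{t_j},\mu^N_{t_j},U^i_s)\,ds$, so the same increment bound gives (2.2).

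By (2.2) and the Itô isometry, $e_k=\max_i\|X^i_{t_k}-\hat X^i_k\|_2$ satisfies $e_k^2\le Ch+C\sum_{j<k}he_j^2$. Hence $e_k\le C\sqrt h$. Both claims follow from (2.2) for $F=c$ and the Lipschitz property of the costs. ∎

### 2.2 The discrete-time McKean–Vlasov problem

A *plan* from $(k,\mu)$ consists of $X_k\sim\mu$ and actions $\zeta_j\in\mathbb U$, adapted to some filtration $(\mathcal G_j)_{j\ge k}$, together with the states
$$X_{j+1}=X_j+hb(X_j,\mu_j,\zeta_j)+\sigma(X_j,\mu_j)\Delta W_j,\qquad\mu_j=\mathcal L(X_j).$$
Here $\Delta W_j\sim\mathcal N(0,h\,\mathrm{Id})$ is $\mathcal G_{j+1}$-measurable and independent of $\mathcal G_j$. The cost of the plan is $\mathbb E[\sum_{j=k}^{n-1}hc(X_j,\mu_j,\zeta_j)+c_T(X_n,\mu_n)]$, and $V_k(\mu)$ is the infimum of these costs.

The joint law $\Theta$ of $(X_j,\zeta_j)$ determines both the expected running cost and the next law, which we denote by $\Phi(\Theta)$. Thus $V_n(\mu)=\langle c_T(\cdot,\mu),\mu\rangle$ and
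$$V_k(\mu)=\inf_\Theta\big\{h\langle c(\cdot,\mu,\cdot),\Theta\rangle+V_{k+1}(\Phi(\Theta))\big\},\tag{2.3}$$
where $\Theta$ ranges over the laws on $\mathbb R^d\times\mathbb U$ with first marginal $\mu$. This is the measure-valued formulation of [SSY] and of the proof of [PY, Theorem 4.3].

An *optimal policy* is a family of Borel kernels $\gamma_k(d\zeta\mid x,\mu)$ such that $\mu(dx)\gamma_k(d\zeta\mid x,\mu)$ attains (2.3) for all $k$ and $\mu$. Such policies exist by measurable selection: the constraint sets are compact and upper semicontinuous in $\mu$, and $V_{k+1}$ is Lipschitz by Lemma 3.1 below.

As in [PY], the policy is evaluated along the Euler chain and the resulting actions are applied to (1.1). Precisely, given the past, the actions $\zeta^i_k\sim\gamma_k(\cdot\mid\hat X^i_k,\hat\mu_k)$ are drawn independently. This defines a grid control $\zeta^\gamma$, with loss
$$R_{N,h}(\gamma)=\mathcal J^N(\zeta^\gamma)-V^N\ge0.$$

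### 2.3 Reduction to one-step fluctuations

We treat two cases together:

- (A) $\zeta$ is any grid control, and $\mathcal H_k$ is generated by $\hat{\mathbf X}_k$ and $(\zeta^i_k)_i$;
- (B) $\zeta=\zeta^\gamma$ for an optimal policy $\gamma$, and $\mathcal H_k$ is generated by $\hat{\mathbf X}_k$.

In both, the pairs $(\zeta^i_k,\Delta W^i_k)$, $i\le N$, are independent given $\mathcal H_k$. Define
$$\bar\mu_{k+1}=\mathbb E[\hat\mu_{k+1}\mid\mathcal H_k],\qquad\mathcal E=\sum_{k=1}^n\mathbb E\big[V_k(\hat\mu_k)-V_k(\bar\mu_k)\big].$$

**Lemma 2.2.** *If $|\mathcal E|\le\epsilon$ in all instances of (A) and (B), then every optimal policy satisfies*
$$R_{N,h}(\gamma)+|V^N-V_0(\mu_{\mathbf x})|\le3\epsilon+C\sqrt h.$$

*Proof.* The law $\Theta_k=\mathbb E[N^{-1}\sum_i\delta_{(\hat X^i_k,\zeta^i_k)}\mid\mathcal H_k]$ has first marginal $\hat\mu_k$, and $\Phi(\Theta_k)=\bar\mu_{k+1}$. By (2.3),
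$$h\langle c(\cdot,\hat\mu_k,\cdot),\Theta_k\rangle\ge V_k(\hat\mu_k)-V_{k+1}(\bar\mu_{k+1}),$$
with equality in case (B). Summing gives $\mathcal J^{N,h}(\zeta)\ge V_0(\mu_{\mathbf x})+\mathcal E$, again with equality in case (B). Lemma 2.1 now yields
$$V_0(\mu_{\mathbf x})-\epsilon-C\sqrt h\le V^N\le\mathcal J^N(\zeta^\gamma)\le V_0(\mu_{\mathbf x})+\epsilon+C\sqrt h.\qquad∎$$

## 3 Regularity of the Value Function along the Noise

### 3.1 Linearization

The function $V_k$ need not be differentiable. As a substitute, we bound its increments by integrals of classical value functions.

Fix a plan from $(k,\nu)$, with laws $(\nu_j)$ and cost $\mathcal J$. A *frozen chain* is an adapted process satisfying
$$Y_{j+1}=Y_j+hb(Y_j,\nu_j,\zeta_j)+\sigma(Y_j,\nu_j)\Delta W_j$$
for arbitrary adapted actions. Given Lipschitz functions $f=(f_k,\dots,f_n)$, put $u_n=c_T(\cdot,\nu_n)+f_n$ and
$$u_j(y)=hf_j(y)+\min_{\zeta\in\mathbb U}\Big\{hc(y,\nu_j,\zeta)+\mathbb E\,u_{j+1}\big(y+hb(y,\nu_j,\zeta)+\sigma(y,\nu_j)\Delta W_j\big)\Big\}.\tag{3.1}$$
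These are the value functions of the frozen chain with additional costs $f$.

**Lemma 3.1.** *For every $\mu\in\mathcal P_1$ there is an $f$ such that*
$$\sum_{j<n}h\operatorname{Lip}(f_j)^2+\operatorname{Lip}(f_n)+\max_j\operatorname{Lip}(u_j)\le C,\qquad V_k(\mu)-\mathcal J\le\langle u_k,\mu-\nu\rangle.$$
*In particular, $V_k$ is $C$-Lipschitz. If $\sigma$ is constant, one can also require $\max_j\operatorname{Lip}(f_j)\le C$.*

*Proof.* Let $Q$ be the joint law of a frozen chain with $Y_k\sim\mu$ and its actions. Let $m_j=\mathcal L(Y_j)$ and $w_j=\mathcal W_1(m_j,\nu_j)$. Write $\mathcal J^{\rm fr}(Q)$ for the cost computed with $c(\cdot,\nu_j,\cdot)$ and $c_T(\cdot,\nu_n)$.

Let $X$ be the plan with the same initial state, actions and noise, and let $e_j=\|X_j-Y_j\|_2$. Since $\mathcal W_1(\mathcal L(X_j),\nu_j)\le e_j+w_j$, we have $e_j^2\le C\sum_{l<j}h(e_l^2+w_l^2)$. Gronwall's inequality gives a constant $C_0$ with
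$$V_k(\mu)\le\mathcal J^{\rm fr}(Q)+C_0\Big(\sum_{j<n}hw_j^2\Big)^{1/2}+C_0w_n.\tag{3.2}$$

Let $\mathfrak F$ be the set of $f$ with $f_j(0)=0$, $\sum_{j<n}h\operatorname{Lip}(f_j)^2\le C_0^2$ and $\operatorname{Lip}(f_n)\le C_0$. Write $[f,m]=\sum_{j<n}h\langle f_j,m_j\rangle+\langle f_n,m_n\rangle$. By Kantorovich duality, the right side of (3.2) equals
$$\max_{f\in\mathfrak F}\big\{\mathcal J^{\rm fr}(Q)+[f,m]-[f,\nu]\big\}.$$
The set $\mathfrak F$ is convex, and compact for locally uniform convergence. The laws $Q$ form a convex set, since two chains can be mixed by a coin toss at time $k$. The expression in braces is affine in each variable and continuous in $f$. Under these conditions the minimax theorem [Fa] gives $\inf_Q\max_f=\max_f\inf_Q$.

By dynamic programming, $\inf_Q\{\mathcal J^{\rm fr}(Q)+[f,m]\}=\langle u_k,\mu\rangle$. Hence some $f\in\mathfrak F$ satisfies $V_k(\mu)\le\langle u_k,\mu\rangle-[f,\nu]$. The fixed plan is itself a frozen chain from $\nu$, so $\langle u_k,\nu\rangle\le\mathcal J+[f,\nu]$. Adding the two inequalities gives the bound on $V_k(\mu)-\mathcal J$.

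Two frozen chains with the same actions and noise satisfy $\|Y_{l+1}-Y'_{l+1}\|_2^2\le(1+Ch)\|Y_l-Y'_l\|_2^2$. Since $\sum_{j<n}h\operatorname{Lip}(f_j)\le C$, this gives $\operatorname{Lip}(u_j)\le C$. Letting $\mathcal J\downarrow V_k(\nu)$ shows that $V_k$ is Lipschitz.

If $\sigma$ is constant, the noise cancels in $X-Y$, and $\mathbb E|X_j-Y_j|\le C\sum_{l<j}hw_l$. Then (3.2) holds with $\sum_{j<n}hw_j$ in place of the square root. We repeat the argument with the constraints $\operatorname{Lip}(f_j)\le C_0$. ∎

### 3.2 A weaker distance

The difference operator
$$\Lambda_vu(y)=u(y+4v)-6u(y+2v)+8u(y+v)-3u(y)$$
vanishes on polynomials of degree at most two. For $\lambda\in\mathcal P_1$, let $\mathcal Z_\lambda$ be the set of $1$-Lipschitz functions $u$ with
$$|\Lambda_{\sigma(y,\lambda)z}u(y)|\le h+|z|^2\qquad\text{for all }y,z\in\mathbb R^d.$$
This set is convex and symmetric. Define $\mathsf D_\lambda(\mu,\nu)=\sup_{u\in\mathcal Z_\lambda}\langle u,\mu-\nu\rangle$.

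**Proposition 3.2.** *If $\mathcal W_1(\mu,\lambda)\le\eta$ and $\mathcal W_1(\nu,\lambda)\le\eta$, then*
$$|V_k(\mu)-V_k(\nu)|\le C\,\frac{1+\eta^2/h}{\sqrt{T-t_k+h}}\;\mathsf D_\lambda(\mu,\nu).$$

*Proof.* Take any plan from $(k,\nu)$, and $f,u$ from Lemma 3.1. Fix $y,z$. Put $S=\sigma(y,\lambda)$, $\rho^2=h+\eta^2+|z|^2$ and $\phi_j(w)=u_{k+j}(y+Sw)$. It suffices to show
$$|\Lambda_z\phi_0(0)|\le C\rho^2(T-t_k+h)^{-1/2}.\tag{3.3}$$
Indeed, $\rho^2\le(1+\eta^2/h)(h+|z|^2)$, so $u_k$ then belongs to the stated multiple of $\mathcal Z_\lambda$. We conclude by letting $\mathcal J\downarrow V_k(\nu)$ and exchanging $\mu$ and $\nu$. To prove (3.3), we freeze the coefficients on dyadic time blocks, as in the classical proofs of Schauder estimates.

*Step 1.* Let $0\le j<l\le n-k$ and $\tau=lh$. Consider any frozen chain started from $y+Sw$ at time $k+j$. For $j\le i\le l$,
$$\|Y_{k+i}-y\|_2\le C(|w|+\sqrt\tau),\qquad\mathcal W_1(\nu_{k+i},\lambda)\le\eta+C\sqrt\tau.$$
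Consequently,
$$\Big\|Y_{k+l}-y-S\Big(w+\sum_{i=j}^{l-1}\Delta W_{k+i}\Big)\Big\|_2\le C\sqrt\tau\,(|w|+\sqrt\tau+\eta).$$
Over these steps the cost $c$ contributes at most $K\tau$ in absolute value, and $\sum_ih\operatorname{Lip}(f_{k+i})\le C\sqrt\tau$ by Cauchy–Schwarz. These bounds hold for all actions. With the constant $a_{jl}=\sum_{i=j}^{l-1}hf_{k+i}(y)$, dynamic programming therefore gives
$$|\phi_j(w)-P_{(l-j)h}\phi_l(w)-a_{jl}|\le C(lh+\eta^2+|w|^2).\tag{3.4}$$

*Step 2.* If $T-t_k\le\rho^2$, then (3.3) follows from the Lipschitz bound $|\Lambda_z\phi_0(0)|\le C\rho$. Otherwise let $j_0=0$, $j_1=\lceil\rho^2/h\rceil$, and $j_{i+1}=\min(2j_i,n-k)$, stopping at $j_q=n-k$. Put $\tau_i=j_ih$. Let $g_i$ be the function inside the absolute value in (3.4) for $(j,l)=(j_i,j_{i+1})$. Telescoping gives
$$\phi_0=\text{const}+g_0+\sum_{i=1}^{q-1}P_{\tau_i}g_i+P_{T-t_k}\phi_{n-k}.$$
For $i\ge1$ we have $\tau_i\ge\rho^2$ and $|g_i(w)|\le C(\tau_i+|w|^2)$. Also, $\phi_{n-k}$ is $C$-Lipschitz. Differentiating the heat kernel, we get on the ball $|w|\le4\rho$
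$$|g_0|\le C\rho^2,\qquad|\nabla^3P_{\tau_i}g_i|\le C\tau_i^{-1/2},\qquad|\nabla^3P_{T-t_k}\phi_{n-k}|\le\frac C{T-t_k}.$$
Since $\sum_{i=1}^{q-1}\tau_i^{-1/2}\le C/\rho$, Taylor's formula gives $|\Lambda_z\phi_0(0)|\le C\rho^2+C\rho^3/(T-t_k)$. As $h\le\rho^2<T-t_k$, this implies (3.3). ∎

## 4 Near Optimality under Possibly Degenerate Noise

We first estimate one step of sampling noise in the distance $\mathsf D_\lambda$. Write $S(y)=\sigma(y,\lambda)$. The following lemma is an interpolation inequality of Marchaud type.

**Lemma 4.1.** *Let $u\in\mathcal Z_\lambda$, and let $|u|\le\delta\le1$ on the closed ball of radius $2K$ about $y$. Then for $|z|\le1$,*
$$|u(y+S(y)z)-u(y)|\le C(h+|z|\sqrt\delta).$$

*Proof.* For a vector $v$, put $g_j=u(y+2^jv)-u(y)$, $A_j=g_{j+1}-2g_j$ and $A'_j=g_{j+1}-4g_j$. Then
$$A_{j+1}-4A_j=A'_{j+1}-2A'_j=\Lambda_{2^jv}u(y),\qquad2g_0=A_0-A'_0.\tag{4.1}$$
The lemma is immediate if $z=0$ or $|z|>\sqrt\delta$. Otherwise take $v=S(y)z$, and choose $J\ge0$ with $\sqrt\delta/2<2^J|z|\le\sqrt\delta$. Then $|g_J|,|g_{J+1}|\le2\delta$. Solving (4.1) backwards gives
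$$|g_0|\le C2^{-J}\delta+C\sum_{j<J}2^{-j}(h+4^j|z|^2)\le C(h+|z|\sqrt\delta).\qquad∎$$

**Proposition 4.2.** *Let $x^1,\dots,x^N$ be arbitrary points, $\lambda=\mu_{\mathbf x}$ and $M=\langle(1+|\cdot|)^{d+1},\lambda\rangle$. Let $(B^i,\xi^i)$ be independent pairs with $|B^i|\le K$ and $\xi^i\sim\mathcal N(0,h\,\mathrm{Id})$. Put $Y^i=x^i+hB^i+S(x^i)\xi^i$. If $Nh^d\ge1$, then*
$$\|\mathsf D_\lambda(\mu_{\mathbf Y},\mathbb E\mu_{\mathbf Y})\|_2\le Ch\big(\sqrt M\,r_d(Nh^d)+h\big).$$

*Proof.* *Step 1: localization.* Let $\varepsilon=1/(16K)$. The left side is at most $C\sqrt h$, so we may assume $K\sqrt h\le\varepsilon$. Replacing $Y^i$ by an independent copy $\tilde Y^i$ changes $\mathsf D_\lambda$ by at most $|Y^i-\tilde Y^i|/N$. By the Efron–Stein inequality [BLM], its variance is at most $Ch/N\le Ch^2r_d(Nh^d)^2$. It remains to bound its mean.

For a set $G$ of indices, put
$$F_i(u)=(u(Y^i)-u(x^i))1_{\{|\xi^i|\le\varepsilon\}},\qquad Z_G(u)=\sum_{i\in G}\big(F_i(u)-\mathbb EF_i(u)\big).$$
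The events $|\xi^i|>\varepsilon$ contribute at most $Ch^2$ to $\mathbb E\mathsf D_\lambda$. Partition $\mathbb R^d$ into unit cubes $Q$. Cauchy–Schwarz gives $\sum_Q\sqrt{\lambda(Q)}\le C\sqrt M$. It is therefore enough to prove, for $G=\{i:x^i\in Q\}$,
$$\mathbb E\sup_{u\in\mathcal Z_\lambda}Z_G(u)\le C\sqrt{|G|N}\;h\,r_d(Nh^d).\tag{4.2}$$

*Step 2: the case $d\ge2$.* We use Dudley's chaining method. Let $Q'$ be the concentric closed cube of side $1+4K$, and normalize $u$ to vanish at its centre. Put $\delta_j=2^{-j}$. The normalized $1$-Lipschitz functions on $Q'$ can be covered by $\exp(C\delta^{-d})$ uniform balls of radius $\delta\le1$ [KT]. So we can choose $\pi_ju\in\mathcal Z_\lambda$, taking at most $\exp(C\delta_j^{-d})$ values, with $|u-\pi_ju|\le\delta_j$ on $Q'$.

For $j\ge1$, the function $v_j=(\pi_ju-\pi_{j-1}u)/3$ lies in $\mathcal Z_\lambda$ and is bounded by $\delta_j$ on $Q'$. By Lemma 4.1,
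$$|F_i(v_j)|\le C\min\{\delta_j,\;h+|\xi^i|\sqrt{\delta_j}\}\le C\sqrt{\delta_j(\delta_j\wedge h)}\,\big(1+|\xi^i|/\sqrt h\big).$$
The final bound also holds for $v_0=\pi_0u$, which is $1$-Lipschitz. Hence $Z_G(v_j)$ is sub-Gaussian with variance parameter $C|G|\delta_j(\delta_j\wedge h)$.

Let $J$ be the first index with $\delta_J\le N^{-1/d}$. The maximal inequality for sub-Gaussian variables [BLM] gives
$$\mathbb E\sup_uZ_G(u)\le4|G|N^{-1/d}+C\sqrt{|G|}\sum_{j=0}^J\sqrt{\delta_j(\delta_j\wedge h)}\;\delta_j^{-d/2}.$$
The sum is at most $CN^{1/2-1/d}$ if $d\ge3$, and at most $C\log(1+Nh^2)$ if $d=2$. Since $|G|\le\sqrt{|G|N}$, this proves (4.2).

*Step 3: the case $d=1$.* Now (4.2) reads $\mathbb E\sup_uZ_G(u)\le C\sqrt{|G|h}$. Chaining would lose a factor $\log(1/h)$, so we adapt the argument to the local size of the noise.

Let $s(y)=|S(y)|+\sqrt h$. Starting from the left endpoint $y_0$ of $Q$, define $s_l=s(y_l)$ and $y_{l+1}=y_l+\varepsilon s_l$, until $Q$ is covered. Then $\sum_ls_l\le C$. Put $G_l=\{i\in G:x^i\in[y_l,y_{l+1})\}$. By Cauchy–Schwarz, it suffices to show
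$$\mathbb E\sup_uZ_{G_l}(u)\le C\sqrt{|G_l|s_lh}.\tag{4.3}$$

On $I_l=[y_l-4\varepsilon s_l,y_l+4\varepsilon s_l]$ we have $\frac34s_l\le s\le\frac54s_l$. For $i\in G_l$,
$$|Y^i-x^i|\le\tfrac54s_l(K\sqrt h+|\xi^i|),\tag{4.4}$$
so $Y^i\in I_l$ whenever $|\xi^i|\le\varepsilon$.

For $y\in I_l$ and $r>0$ we have $|\Lambda_ru(y)|\le C(h+r^2/s_l^2)$. If $|S(y)|\ge\sqrt h$, this follows by taking $z=r/S(y)$. Otherwise $s_l\le3\sqrt h$, and it follows from $|\Lambda_ru|\le Cr\le C(h+r^2/h)$.

Now use (4.1) with $v=r$, noting that $|A_J|\le2^{J+1}r$. For every $J\ge0$, the second difference $A_0=u(y+2r)-2u(y+r)+u(y)$ satisfies
$$|A_0|\le C\big(2^{-J}r+h+Jr^2/s_l^2\big).$$
Put $q_r=r/s_l^2$. If $q_r<1$, choose $J=\lceil\log_2(1/q_r)\rceil$. Together with $|A_0|\le2r$, this gives in all cases
$$|A_0|\le C\omega(r),\qquad\omega(r)=\min(r,h)+r\min(1,q_r^{3/4}).$$

Expand $u$ on $I_l$ in the Faber–Schauder basis. It is an affine function of slope at most one in absolute value, plus $\sum_Ia_I\chi_I$. Here $I$ runs over the dyadic subintervals of $I_l$, $\chi_I$ is the hat function of height one on $I$, and $|a_I|\le C\omega(r)$ when $|I|=2r$. By (4.4), the affine part contributes at most $Cs_l\sqrt{|G_l|h}$, which is within the bound (4.3).

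At most two hats of a given level are nonzero at $x^i$ or $Y^i$. Independence and (4.4) give
$$\sum_{|I|=2r}\mathbb EZ_{G_l}(\chi_I)^2\le C|G_l|\min(1,s_l^2h/r^2).$$
There are at most $Cs_l/r$ intervals at this level. By Cauchy–Schwarz, all the hats together contribute at most $C\sqrt{|G_l|s_l}$ times
$$\sum_r\frac{\omega(r)}{\sqrt r}\min\Big(1,\frac{s_l\sqrt h}r\Big)\le\sum_r\frac{\min(r,h)}{\sqrt r}+\sqrt h\sum_r\min(q_r^{-1/2},q_r^{1/4})\le C\sqrt h,$$
because $r$ runs through a geometric sequence. This proves (4.3). ∎

**Theorem 4.3.** *Under Assumptions 1 and 2, for every $N\ge1$, $h=T/n\le1$ and optimal policy $\gamma$,*
$$R_{N,h}(\gamma)+|V^N-V_0(\mu_{\mathbf x})|\le C\big(\sqrt h+r_d(Nh^d)\big).$$

*Proof.* The costs are bounded, so we may assume $Nh^d\ge1$. In case (A) or (B), put $\lambda=\hat\mu_k$ and $\eta=\mathcal W_1(\hat\mu_{k+1},\lambda)+\mathcal W_1(\bar\mu_{k+1},\lambda)$. Then $\mathbb E[\eta^4\mid\mathcal H_k]\le Ch^2$. Apply Proposition 3.2, and then Cauchy–Schwarz and Proposition 4.2 conditionally on $\mathcal H_k$. With (2.1), this gives
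$$\mathbb E|V_{k+1}(\hat\mu_{k+1})-V_{k+1}(\bar\mu_{k+1})|\le\frac{Ch}{\sqrt{T-t_k}}\big(r_d(Nh^d)+h\big).$$
Sum over $k<n$ and apply Lemma 2.2. ∎

## 5 Near Optimality under Additive Non-Degenerate Noise

In this section we add the following hypothesis.

**Assumption 3.** The matrix $\sigma$ is constant and invertible, with $|\sigma^{-1}|\le K$.

After a linear change of variables and an increase of $K$, we may take $\sigma=\mathrm{Id}$.

### 5.1 Smoothing of the value function

Lipschitz estimates for value functions in weak norms are central to [DDJ]. A related use of heat smoothing, on flows of measures, appears in [Mu]. Put $a_n=1$ and $a_j=h(T-t_j)^{-1/2}$ for $j<n$, so that $\sum_ja_j\le C$.

**Lemma 5.1.** *For all $\mu,\nu\in\mathcal P_1$,*
$$|V_k(\mu)-V_k(\nu)|\le C\sum_{j=k}^na_j\,\mathcal W_1(P_{t_j-t_k}\mu,P_{t_j-t_k}\nu).$$

*Proof.* Take $f,u$ from the last part of Lemma 3.1, and let $\psi_j=P_hu_{j+1}$. By (3.1), $u_j=P_hu_{j+1}+hg_j$, where
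$$g_j(y)=f_j(y)+\min_\zeta\Big\{c+\int_0^1b\cdot\nabla\psi_j(y+\theta hb)\,d\theta\Big\}$$
and $b,c$ are evaluated at $(y,\nu_j,\zeta)$. Therefore
$$u_j=P_{T-t_j}u_n+\sum_{l=j}^{n-1}hP_{t_l-t_j}g_l.\tag{5.1}$$
Since $|\nabla\psi_j|\le C$, we have $L_j:=\operatorname{Lip}(g_j)\le C(1+\sup|\nabla^2\psi_j|)$. Using (5.1) for $u_{j+1}$ and $|\nabla^2P_tg|\le Ct^{-1/2}\operatorname{Lip}(g)$, we get
$$L_j\le C(T-t_j)^{-1/2}+C\sum_{j<l<n}h(t_l-t_j)^{-1/2}L_l.$$
Substituting this inequality into itself gives $L_j\le C(T-t_j)^{-1/2}+C\sum_{j<l<n}hL_l$. Gronwall's inequality yields $hL_j\le Ca_j$. Insert (5.1) in Lemma 3.1, let $\mathcal J\downarrow V_k(\nu)$, and exchange $\mu$ and $\nu$. ∎

### 5.2 Fisher information of the particles

Fix a grid control and $k<n$. For $0\le t\le h$, write
$$B^i=b(\hat X^i_k,\hat\mu_k,\zeta^i_k),\qquad\mathbf w_t=\mathbf W_{t_k+t}-\mathbf W_{t_k},\qquad\mathbf Y_t=\hat{\mathbf X}_k+h\mathbf B+\mathbf w_t.$$
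Thus $\mathbf Y_h=\hat{\mathbf X}_{k+1}$. For $t>0$, let $\rho_t$ be the density of $\mathbf Y_t$ on $\mathbb R^{Nd}$, and let $\mathcal I_k(t)=N^{-1}\int|\nabla\log\rho_t|^2\rho_t$. Differentiating the Gaussian kernel gives
$$\nabla\log\rho_t(\mathbf Y_t)=-t^{-1}\mathbb E[\mathbf w_t\mid\mathbf Y_t],\qquad\text{and hence}\quad\mathcal I_k(t)\le d/t.\tag{5.2}$$
The next lemma improves this bound on average over $k$.

**Lemma 5.2.** *There are $\beta_0,\dots,\beta_{n-1}\ge0$ such that*
$$\sqrt{\mathcal I_k(t)}\le\beta_kt^{-1/2}+2Kh/t\qquad(0<t\le h),$$
*and any $m$ consecutive terms $\beta_k$ have sum at most $C\sqrt m$.*

*Proof.* Take $\beta_0=\sqrt d$, and let $k\ge1$. Write $H$ for differential entropy and $H_k=H(\hat{\mathbf X}_k)/N$. The entropies below are finite, since the densities involved are bounded and have finite second moments. We use the standard entropy identities in [CT].

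By the chain rule and convexity, the relative entropy $D$ of $\mathcal L(\hat{\mathbf X}_k)$ with respect to $\mathcal N(\mathbf x,t_k\mathrm{Id})$ lies in $[0,NK^2t_k/2]$. Since
$$NH_k=\frac{Nd}2\log(2\pi t_k)+\frac{\mathbb E|\hat{\mathbf X}_k-\mathbf x|^2}{2t_k}-D,$$
we obtain
$$|H_k-\tfrac d2\log t_k|\le C.\tag{5.3}$$
Conditioning reduces entropy, so for $0<s\le h$,
$$\begin{aligned}H(\mathbf Y_s)-H(\hat{\mathbf X}_k)&=H(\mathbf Y_s\mid\hat{\mathbf X}_k)-H(\hat{\mathbf X}_k\mid\mathbf Y_s)\\&\ge H(\mathbf w_s)-H(h\mathbf B+\mathbf w_s)\ge-\frac{NK^2h^2}{2s}.\end{aligned}\tag{5.4}$$
The last step uses the nonnegativity of relative entropy with respect to $\mathcal L(\mathbf w_s)$.

By (5.4) with $s=h$, we may define $\beta_k\ge0$ by $\beta_k^2=4(H_{k+1}-H_k)+2K^2h$. Fisher information does not increase under convolution, and de Bruijn's identity states that $\frac d{dt}H(\mathbf Y_t)=\frac N2\mathcal I_k(t)$. With (5.4) at $s=t/2$, these facts give
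$$\frac t4\mathcal I_k(t)\le\frac{H(\mathbf Y_h)-H(\mathbf Y_{t/2})}N\le\frac{\beta_k^2}4+\frac{K^2h^2}t.$$
This proves the first assertion.

By (5.3), the sum of $\beta_k^2$ over the indices in $[a,2a)$ is at most $C$ for each integer $a\ge1$. Among $m$ consecutive indices, those that are at least $m$ lie in one such interval, and contribute at most $C\sqrt m$ by Cauchy–Schwarz. Splitting the others into dyadic intervals bounds their contribution by $\beta_0+C\sum_{2^i<m}2^{i/2}\le C\sqrt m$. ∎

### 5.3 A coupling and the loss estimate

The quantity $\mathcal E$ depends only on the separate laws of $\hat\mu_{k+1}$ and $\bar\mu_{k+1}$, so we may choose how to couple them. We replace the Brownian step by the transport flow with the same marginals, known as the probability flow [S+]. Lemma 5.2 controls its speed.

**Lemma 5.3.** *Let $Nh\ge1$. In cases (A) and (B), an extension of the probability space carries a random measure $\mu'$ with the same law as $\hat\mu_{k+1}$ for which $E_k(\tau)=\mathbb E\mathcal W_1(P_\tau\mu',P_\tau\bar\mu_{k+1})$ satisfies $E_k(0)\le C\sqrt h$ and*
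$$E_k(\tau)\le C\min\Big\{\sqrt{h/N}\;\tau^{-d/4},\ \sqrt h\,\beta_k+h\tau^{-1/2}\Big\}\qquad(h\le\tau\le T).\tag{5.5}$$

*Proof.* *Step 1: the coupling.* The laws of $\mathbf Y_t$, $0\le t\le h$, form a weakly continuous solution of the continuity equation with velocity $v_t=-\frac12\nabla\log\rho_t$. By (5.2), $\int_0^h\int|v_t|^{3/2}\rho_t\,dt<\infty$. Under these conditions the superposition principle [AGS, Theorem 8.2.1] provides an absolutely continuous process with $\dot{\mathbf y}_t=v_t(\mathbf y_t)$ and $\mathcal L(\mathbf y_t)=\mathcal L(\mathbf Y_t)$.

Realize this process with $\mathbf y_0=\mathbf Y_0$. Put $m_t=P_{h-t}\mu_{\mathbf y_t}$ and $\mu'=m_h$. Note that $\bar\mu_{k+1}=\mathbb E[m_0\mid\mathcal H_k]$ and $\mathcal W_1(m_0,\bar\mu_{k+1})\le2Kh$. By (5.2),
$$E_k(0)\le\tfrac12\int_0^h\sqrt{\mathcal I_k(t)}\,dt+C\sqrt h\le C\sqrt h.$$

We shall use the following consequence of Cauchy–Schwarz twice. If random vector fields $\Psi_i$ are independent and centred given some $\sigma$-field, then
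$$\mathbb E\int\Big|\frac1N\sum_i\Psi_i(y)\Big|dy\le\frac CN\Big(\sum_i\mathbb E\int(1+|y|)^{d+1}|\Psi_i(y)|^2dy\Big)^{1/2}.\tag{5.6}$$
Also, for $0<s\le2T$,
$$\int(1+|y|)^{d+1}\big(p_s^2+s|\nabla p_s|^2\big)(x-y)\,dy\le C(1+|x|)^{d+1}s^{-d/2}.\tag{5.7}$$

*Step 2: from $m_0$ to $m_h$.* Let $g$ be $1$-Lipschitz, and put $s=\tau+h-t\in[\tau,2\tau]$. Then
$$\frac d{dt}\langle g,P_\tau m_t\rangle=-\frac1{2N}\sum_i\big[\Delta P_sg(y^i_t)+\nabla P_sg(y^i_t)\cdot\nabla_i\log\rho_t(\mathbf y_t)\big].$$
Let $A(t)$ be the expected supremum over $g$ of the absolute value of the right side. Then $\mathbb E\mathcal W_1(P_\tau m_h,P_\tau m_0)\le\int_0^hA(t)\,dt$. Lemma 5.2 gives
$$A(t)\le C\big(\tau^{-1/2}+\beta_kt^{-1/2}+h/t\big).\tag{5.8}$$

For a second bound, note that $A(t)$ is unchanged if $\mathbf y_t$ is replaced by $\mathbf Y_t$. By (5.2), the $i$th summand is then the conditional expectation, given $\mathbf Y_t$, of $\int\nabla g\cdot\Psi_i\,dy$, where
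$$\Psi_i(y)=\nabla p_s(Y^i_t-y)-t^{-1}p_s(Y^i_t-y)\,w^i_t.$$
Given $\mathbf Y_0$, these fields are independent, and they are centred by Gaussian integration by parts. Since $t\le s$, Jensen's inequality with (5.6), (5.7) and (2.1) yields
$$A(t)\le C(Nt)^{-1/2}\tau^{-d/4}.\tag{5.9}$$

Integrating (5.9) over $[0,h]$ gives the first bound in (5.5) for this part. For the second, let $t_*=h(\tau/T)^{d/2}$. Use (5.9) on $[0,t_*]$ and (5.8) on $[t_*,h]$ to get
$$\int_0^hA(t)\,dt\le C\Big(\sqrt{h/N}+h\tau^{-1/2}+\sqrt h\,\beta_k+h\log\frac T\tau\Big)\le C\big(\sqrt h\,\beta_k+h\tau^{-1/2}\big).$$
Here we used $\sqrt{h/N}\le h$.

*Step 3: from $\bar\mu_{k+1}$ to $m_0$.* We have $\langle g,P_\tau m_0-P_\tau\bar\mu_{k+1}\rangle=N^{-1}\sum_i\int\nabla g\cdot\Psi_i\,dy$, where now $\Psi_i(y)$ is
$$hB^i\int_0^1p_{\tau+h}(\hat X^i_k+\theta hB^i-y)\,d\theta$$
minus its conditional mean given $\mathcal H_k$. These fields are independent given $\mathcal H_k$. By (5.6), (5.7), (2.1) and the bound $2Kh$ from Step 1,
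$$\mathbb E\mathcal W_1(P_\tau m_0,P_\tau\bar\mu_{k+1})\le Ch\min(1,N^{-1/2}\tau^{-d/4}).$$
This is within both bounds in (5.5). ∎

**Theorem 5.4.** *Under Assumptions 1, 2 and 3, for every $N\ge1$, $h=T/n\le1$ and optimal policy $\gamma$,*
$$R_{N,h}(\gamma)+|V^N-V_0(\mu_{\mathbf x})|\le C\big(\sqrt h+r_{\max(d-2,1)}(Nh)\big).$$

*Proof.* We may assume $Nh\ge1$. Lemmas 5.1 and 5.3 give
$$|\mathcal E|\le C\sum_{j=1}^na_j\sum_{k<j}E_k(t_j-t_{k+1}).$$
Fix $j$ and $\tau_0\in[h,1]$, and split the inner sum according to $\tau=t_j-t_{k+1}$. The term with $\tau=0$ is at most $C\sqrt h$. The terms with $h\le\tau\le\tau_0$ have sum at most $C\sqrt{\tau_0}$, by the second bound in (5.5) and Lemma 5.2. For the remaining terms we use the first bound. Hence
$$|\mathcal E|\le C\sqrt{\tau_0}+\frac C{\sqrt{Nh}}\int_{\tau_0/2}^{T+1}\tau^{-d/4}\,d\tau.$$
Take $\tau_0=h$ if $d\le3$, and $\tau_0=\max\{h,(Nh)^{-2/(d-2)}\}$ if $d\ge4$. Lemma 2.2 gives the claim. ∎

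**Remark 5.5.** For $d\ge5$ and $h$ of order $N^{-2/d}$, both the loss and the value gap are $O(N^{-1/d})$. This is the order that Munoz [Mu] shows to be optimal for value functions in his setting. Here it bounds the loss of every optimal feedback policy.

## 6 Necessity of the Sampling Conditions

In the main examples below, the mean-field controller pays to remove any deviation from a target as early as possible. The finite system produces a new deviation at every step, and so pays $1/h$ times. In all three models the Euler chain equals the sampled solution of (1.1), so it does not matter which of the two the agents observe.

**Theorem 6.1.** *Let $T=1$ and $\mathbf x=0$. For each $d$ there are three models satisfying Assumption 1, and constants $\kappa,C>0$, such that the following bounds hold, respectively, for all $N\ge1$, all $h=1/n\le1/2$ and every optimal policy $\gamma$.*

*(a) With $\sigma=\mathrm{Id}$: $\ R_{N,h}(\gamma)\ge\kappa\sqrt h$.*

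*(b) With $\sigma=\mathrm{Id}$ and $G\sim\mathcal N(0,1)$:*
$$R_{N,h}(\gamma)\ge\mathbb E\min\{1,|G|/\sqrt{Nh}\}-3N^{-1/2}-C\sqrt h.$$

*(c) With $\sigma=0$:*
$$R_{N,h}(\gamma)\ge\kappa\min\{1,(Nh^d)^{-1/d}\}-Cr_d(N)-C\sqrt h.$$

*Proof of (a).* Take $\mathbb U=[0,1]$, $b=0$, $c=\operatorname{dist}(x_1-\zeta,\mathbb Z)$ and $c_T=0$. Following the fractional part of $x_1$ costs nothing, so $V^N=0$. Under a grid control and given the past at time $t_k$, the density of $x_1-\zeta$ modulo one at time $t_k+s$, $0<s<h$, is at most $C/\sqrt s$. The expected running cost is thus at least a constant times $\sqrt s$. Integration in time gives (a).

*Proof of (b).* Let $m(\mu)=\int x_1\,d\mu$ and $\ell(\mu)=\min(|m(\mu)|,1)$. Take
$$\mathbb U=[-1,1],\qquad b=\zeta e_1,\qquad c=|\zeta|+\ell(\mu),\qquad c_T=2\ell(\mu).$$
For a plan from $(k,\mu)$, put $\ell_j=\ell(\mu_j)$. Then $|\ell_{j+1}-\ell_j|\le h\mathbb E|\zeta_j|$. Hence the cost is at least $\ell_k+\sum_{j=k}^{n-1}h\ell_j+\ell_n$, and $\ell_j\ge(\ell_k-(j-k)h)^+$.

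If $\ell_k<1$, moving the mean to zero at full speed turns all these inequalities into equalities. Every optimal plan therefore has $\ell_{k+1}=(\ell_k-h)^+$, and so $\mathbb E|\zeta_k|\ge\min(1,\ell_k/h)$. If $\ell_k=1$, then $c\ge1$. In both cases, every minimizer in (2.3) satisfies
$$\langle c(\cdot,\mu,\cdot),\Theta\rangle\ge\min(1,|m(\mu)|/h).$$

For $k\ge1$, $m(\hat\mu_k)$ is the sum of a variable known at time $t_{k-1}$ and an independent $\mathcal N(0,h/N)$ variable. Thus $|m(\hat\mu_k)|$ is stochastically larger than $\sqrt{h/N}\,|G|$, and
$$\mathcal J^{N,h}(\zeta^\gamma)\ge(1-h)\,\mathbb E\min\{1,|G|/\sqrt{Nh}\}.$$
The zero control shows that $V^N\le3N^{-1/2}$. Lemma 2.1(i) gives (b).

*Proof of (c).* Let $\mathbb U$ be the closed unit ball of $\mathbb R^d$, and let $\varpi$ be the uniform law on the ball of radius $1/40$ about $3e_1$. With $p(x)=1+\min(x_1^+,4)$, take
$$b=3e_1+\zeta,\qquad c=p(x)|\zeta|,\qquad c_T=6\min\{\mathcal W_1(\mu,\varpi),2\}.$$
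Call a state *reachable* at step $j$ if it is within $t_j$ of $3t_je_1$. Only reachable states occur, and for them both truncations are inactive. The price $p$ of moving lies in $[1,5]$ and rises by at least $2h$ per step. Since $\sigma=0$, any joint law of an initial state and an action sequence defines a plan.

*Step 1: moving earlier is cheaper.* Consider a trajectory $(x_j)_{j\ge k}$ from a reachable state, with actions $\zeta_j$. Let $L_j=h\sum_{l=k}^{j-1}|\zeta_l|$ and $L=L_n$. Thus $L$ is the length of the polygon through the points $x_j-3t_je_1$.

Define the *accelerated* trajectory $x'$ by letting $x'_j-3t_je_1$ be the point of this polygon at arclength $L'_j=\min(L,(j-k)h)$. It has the same endpoints, and its actions satisfy $h|\zeta'_j|\le L'_{j+1}-L'_j\le h$. Put $D_j=L'_j-L_j\ge0$. Then $D_k=D_n=0$ and $p(x'_j)\le p(x_j)+D_j$. By summation by parts, the new running cost minus the old one is at most
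$$\sum_jp(x_j)(D_{j+1}-D_j)+h\sum_jD_j\le-h\sum_jD_j.\tag{6.1}$$

*Step 2: optimal actions at empirical measures.* Let $\mu$ be supported on at most $N$ points that are reachable at step $k$, and take an optimal plan from $(k,\mu)$. By (6.1), $D_{k+1}=0$ almost surely; that is, $h|\zeta_k|=\min(L,h)$.

Couple $Z\sim\varpi$ optimally with $X_n$. On $\{L<h\}$ we can change the last action so as to move $X_n$ towards $Z$ by $\delta=\min(h-L,|Z-X_n|)$. This raises the running cost by at most $5\delta$ and lowers $6|X_n-Z|$ by $6\delta$. Optimality therefore forces $X_n=Z$ almost surely on $\{L<h\}$. It follows that
$$h|\zeta_k|\ge\min\{h,\;|Z-X_k-3(1-t_k)e_1|\}.$$
Any $N$ balls of radius $(2N)^{-1/d}/40$ have total $\varpi$-measure at most $1/2$. Hence, for some $\kappa_1>0$, every minimizer in (2.3) at $(k,\mu)$ satisfies
$$\int|\zeta|\,d\Theta\ge\kappa_1\min\{1,(Nh^d)^{-1/d}\}.\tag{6.2}$$

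*Step 3: late motion is wasted.* Under $\zeta^\gamma$, the trajectory of a uniformly chosen particle is a plan from $(0,\delta_0)$. Its terminal law is $\mathbb E\hat\mu_n$. By convexity of $\mathcal W_1(\cdot,\varpi)$, its cost is at most $\mathcal J^{N,h}(\zeta^\gamma)$. Couple $Z\sim\varpi$ optimally with its endpoint. Its cost is then the expectation of
$$\Gamma=\sum_jhp(X_j)|\zeta_j|+6|X_n-Z|.$$
Let $j^*=\lceil n/2\rceil$ and $L^*=L-L_{j^*}$. We can lower $\Gamma$ by at least $L^*/4$ on every trajectory.

- If $L\le1/4$, accelerate it. Then $D_j\ge L^*$ for $n/4\le j\le j^*$. There are at least $n/4$ such indices, so (6.1) gives the saving.
- If $L>1/4$, use the constant action $Z-3e_1$. This reaches $Z$ at cost at most $1/8<L/2$, whereas $\Gamma\ge L$.

The modified trajectories form a plan whose cost is at most the expectation of the modified $\Gamma$. Since $(n-j^*)h\ge1/3$, (6.2) gives
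$$\mathcal J^{N,h}(\zeta^\gamma)-V_0(\delta_0)\ge\tfrac14\mathbb EL^*\ge\tfrac1{12}\kappa_1\min\{1,(Nh^d)^{-1/d}\}.$$

Finally, let the agents follow independent copies of an optimal plan from $(0,\delta_0)$. For a law supported in a fixed ball, the empirical measure of $N$ independent samples has expected $\mathcal W_1$-error at most $Cr_d(N)$ [FG, Theorem 1]. This grid control thus has discrete cost at most $V_0(\delta_0)+Cr_d(N)$. Applying Lemma 2.1(i) to both controls proves (c). ∎

**Corollary 6.2.** *Let $T=1$, $\mathbf x=0$ and $h=1/n\le1/2$.*

*(i) Consider a sequence with $N\to\infty$ and $h\to0$. The loss tends to zero for all models satisfying Assumption 1 and all optimal policies if and only if $Nh^d\to\infty$. For the models that also satisfy Assumption 3, it does so if and only if $Nh\to\infty$.*

*(ii) There are $N_0$ and $\kappa>0$, depending only on $d$, with the following property. For each $N\ge N_0$ and each $h$, in one of the three models every optimal policy satisfies*
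$$R_{N,h}(\gamma)\ge\kappa\big(\sqrt h+\min\{1,(Nh^d)^{-1/\max(d,2)}\}\big).$$
*In one of the models (a) and (b), every optimal policy satisfies $R_{N,h}(\gamma)\ge\kappa(\sqrt h+\min\{1,(Nh)^{-1/2}\})$.*

*Proof.* Part (i) follows from Theorems 4.3, 5.4 and 6.1(b),(c).

For (ii), put $q_b=\min\{1,(Nh)^{-1/2}\}$ and $q_c=\min\{1,(Nh^d)^{-1/d}\}$. Let $R_a,R_b,R_c$ be the infima of the losses over optimal policies in the three models. Adding a large multiple of (a) to (b) and to (c) gives
$$C\max(R_a,R_b)\ge\sqrt h+q_b-CN^{-1/2},\qquad C\max(R_a,R_c)\ge\sqrt h+q_c-Cr_d(N).$$
Since $\sqrt h+q_b\ge N^{-1/4}$ and $\sqrt h+q_c\ge N^{-1/(3d)}$, the negative terms can be absorbed for large $N$. The first inequality proves the last assertion and the case $d=1$. The second proves the case $d\ge2$. ∎

**Remark 6.3.** In model (b), $\liminf_{h\to0}R_{N,h}\ge1-3N^{-1/2}$ for each fixed $N$, whichever optimal policies are chosen. Hence [PY, Theorem 5.6] cannot hold with $N_\epsilon$ independent of $h$. The proof of (b) is unchanged if a measure-valued action is used by averaging $b$ and $c$ rather than by sampling. Theorem 4.3 restores the conclusion for $h<h_\epsilon$ and $N\ge N_\epsilon h^{-d}$.

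## 7 Conclusion

For bounded Lipschitz data and a finite horizon, the discrete-time McKean–Vlasov policy is guaranteed to be near optimal for the $N$-particle diffusion, as $h\to0$ and $N\to\infty$, exactly when $Nh^d\to\infty$. For a constant invertible diffusion matrix, the exact condition is $Nh\to\infty$ in every dimension.

The upper and lower bounds on the loss match for $d\ne2$ in the first class, and for $d\le3$ in the second. For instance, in the first class with $d\ge3$, the best step for the worst case has order $N^{-2/(3d)}$, and its loss has order $N^{-1/(3d)}$.

We have not settled whether the logarithm is needed for $d=2$, the exact rate for additive noise when $d\ge4$, or the exact condition for non-constant uniformly elliptic $\sigma$. The discounted criterion of [PY] is not treated here.
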